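# A Dual Frobenius Theorem with Applications to Parametric Integer Optimization in Variable Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi(h)$ be the value of a mixed-integer program with $n$ variables, constraints $Ax=h$, a separable convex piecewise linear objective and a bounded relaxation. Let $\Delta$ bound the subdeterminants of the integer matrix $A$. We prove that wherever $\varphi(h)$ is finite, $\varphi$ has a subgradient at $h$ on a lattice $h+s\mathbb Z^m$ with $s\le 13n^4\Delta^3$. Infeasible right-hand sides are separated in the same way. A modulus that serves all $h$ can be exponentially larger.

Now let $h$ depend affinely, with arbitrary integer coefficients, on a lattice point of a polytope of fixed dimension. The maximum of $\varphi$ is then attained on a set of polynomial size that depends only on the polytope, $n$ and $\Delta$. For linear objectives we also prove a periodicity theorem that holds up to the boundary of the feasible region. Given an oracle for single values of $\varphi$, it yields a closed form for the parametric value function, in time polynomial in the input, $\Delta$ and the complexity of the parametric linear relaxation.

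## 1. The Problem

For $h\in\mathbb R^m$ let
$$\varphi(h)=\inf\{f(x): Ax=h,\ x\in X\}.$$
We want to maximize, and to describe completely, the function
$$\Phi(y)=\varphi(b+By),\qquad y\in K\cap\mathbb Z^d .$$

The data are as follows.

- $A\in\mathbb Z^{m\times n}$ is a nonzero matrix with columns $a_1,\dots,a_n$, and $X=\{x\in\mathbb R^n: x_j\in\mathbb Z\text{ for }j\in I\}$.
- $f(x)=\sum_j f_j(x_j)$. Each $f_j$ is convex with finitely many linear pieces on a nonempty closed interval, and is $+\infty$ outside it. By interpolation, this covers all separable convex functions on a bounded integer box. The *linear case* is $f(x)=c^\top x$ on $\mathbb R^n_{\ge0}$.
- $\psi$ is the value function of the relaxation, in which $X$ is replaced by $\mathbb R^n$. We assume that $\psi$ is never $-\infty$.
- $B\in\mathbb Z^{m\times d}$, $b\in\mathbb Q^m$ and the inequalities of the rational polytope $K$ are encoded in binary. The number $d$ is fixed, while $m$ and $n$ vary.
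- A *fiber oracle* returns $\varphi(h)$ for a given $h$.

An infeasible program has value $+\infty$. Hence $\max\Phi<\infty$ is a forall-exist statement: for every $y\in K\cap\mathbb Z^d$ there is a feasible $x$.

Four lines of earlier work are relevant.

- *Fixed $n$, arbitrary $A$.* In polynomial time one can decide forall-exist statements (Kannan 1990), find the largest integrality gap (Eisenbrand, Shmonin 2008) and count the feasible $y$ (Barvinok, Woods 2003).
- *Fixed $m$, unary $A$.* Forall-exist statements are decidable in polynomial time, even over general convex sets (Bach, Eisenbrand, Rothvoss, Weismantel 2023).
- *Variable $m$ and $n$, unary projections.* The polyhedral Frobenius theorem describes $\{Wx: A_0x\le b_0,\ x\in\mathbb Z^n\}\subseteq\mathbb Z^d$, away from the boundary, as a union of affine lattices. Its bounds are polynomial in $n$, the entries of $W$ and the subdeterminants of $A_0$. With a fiber oracle it allows nonlinear optimization over this set (Adjiashvili, Oertel, Weismantel 2014). It is the starting point of this paper.
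- *Periodic convexity.* Feasible right-hand sides and value functions become convex on the residue classes of one large modulus (Cslovjecsek et al. 2024; Eisenbrand, Rothvoss 2025; Ligthart 2026). This led to fixed-parameter algorithms for *minimizing* $\Phi$ over block-structured matrices (Koutecký, Lassota, Ligthart 2026; Jansen, Ohnesorge, Wambsganz 2026). The moduli in those algorithms do not depend on the number of blocks, but they are exponential in the entries of $A$.

**Question.** Suppose that $m$ and $n$ vary, $B$ is arbitrary, and the subdeterminants of $A$ are only polynomially bounded. Do polynomially many fibers suffice to maximize $\Phi$, or to write it down?

## 2. Main Results (the optimization side)

- For a set $J$ of linearly independent columns, let $q(J)$ be the least positive integer $q$ such that $A_Jx\in\mathbb Z^m$ implies $qx\in\mathbb Z^J$. It can be read off the Smith normal form of $A_J$. We put $q(\emptyset)=1$.
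- The *fractionality* of $A$ is $\max_J q(J)$. Throughout, $\kappa$ is a given integer upper bound on it.
- By Cramer's rule one may take $\kappa=\Delta$, the largest absolute subdeterminant of $A$.

**Theorem 1.** Fix $d$. Given $K$ and a positive integer $\gamma$, one can compute a set $V\subseteq K\cap\mathbb Z^d$, in time polynomial in $\gamma$ and the encoding length of $K$, with the following property. For all $A,X,f$ as in Section 1 with $13n^4\kappa^3\le\gamma$, all $b\in\mathbb R^m$ and $B\in\mathbb Z^{m\times d}$, and every convex $G:K\to\mathbb R$,
$$\max_{y\in K\cap\mathbb Z^d}\big(\Phi(y)+G(y)\big)=\max_{y\in V}\big(\Phi(y)+G(y)\big).$$

The computation of $V$ uses no oracle and does not look at the integer program.

**Corollary 2.** Fix $d$ and $r$.

(a) With a fiber oracle, $\max\Phi$ can be computed in time polynomial in the input length and $\kappa$.

(b) Let $Z$ be a rational polyhedron of any dimension $k$, and let $D$ be any rational matrix. The sentence
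$$\exists z\in Z\cap\mathbb Z^k\quad\forall y\in K\cap\mathbb Z^d\quad\exists x\in\mathbb Z^n_{\ge0}:\quad Ax=b+By+Dz$$
can be converted into one integer linear feasibility problem. This needs no oracle and takes time polynomial in the input length and $\kappa$.

(c) Let $X=\mathbb Z^n$. Let $A$ consist of $r$ rows with unary entries and a block diagonal matrix whose blocks have constant size and constant entries. Let $f$ be separable convex on a bounded integer box, with integer values computable in polynomial time. Then $\max\Phi$ can be computed in polynomial time without an oracle.

(d) Let $X=\mathbb Z^n$. Let $A$ consist of $r$ rows with unary entries and a generalized matching matrix, that is, a matrix whose columns have $\ell_1$-norm at most 2. Let $f$ be linear with unary integer coefficients, subject to arbitrary integer variable bounds. Then $\max\Phi$ can be computed in randomized polynomial time without an oracle.

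By (b), these sentences are in NP when $\kappa$ is polynomially bounded. Without a bound on $\kappa$ they are $\Sigma_3^p$-hard already for $d=1$, because the inner system can extract the binary digits of $y$.

The second result says that parametric integer programming is only polynomially more complicated than parametric linear programming. Put
$$\mathcal R=\{y\in K\cap\mathbb Z^d:\Phi(y)<\infty\},\qquad E=\{(y,\theta): y\in K,\ \theta\ge\psi(b+By)\},$$
and let $\lambda$ be the number of facets of the polyhedron $E$.

**Theorem 3.** Fix $d$ and consider the linear case with rational $c$. With a fiber oracle, in time polynomial in the input length, $\kappa$ and $\lambda$, one can compute

- a partition of $\mathcal R$ into sets $D_i\cap(y_i+q_i\mathbb Z^d)$, where $D_i$ is a polytope and $q_i\le\kappa$, and
- for each of these sets, an affine function that equals $\Phi$ on it.

**Corollary 4.** Under the same assumptions and within the same time bound, one can compute $|\mathcal R|$, the sum of $\Phi$ over $\mathcal R$, and the largest integrality gap $\Phi(y)-\psi(b+By)$ on $\mathcal R$. One can also minimize $\Phi+G$, provided an oracle minimizes $G$ plus an affine function over any polytope intersected with an affine lattice.

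Some dependence on $\lambda$ is unavoidable in Theorem 3. For minimum-cost flows $\varphi=\psi$ at integer right-hand sides, and $\psi$ can have exponentially many breakpoints along a line (Zadeh 1973). Theorem 1 does not depend on $\lambda$. For the bounded polyhedra treated by Adjiashvili, Oertel and Weismantel, both $\kappa$ and $\lambda$ are polynomial (Section 7).

## 3. The Approach

The feasible right-hand sides have holes. The polyhedral Frobenius theorem controls them deep inside the relaxation, and its algorithm treats the rest by recursion over hyperplanes near the boundary. For arbitrary $B$, there can be exponentially many such hyperplanes, and exponentially many facets.

For Theorem 1 we work on the dual side. We fix one right-hand side and construct an affine lower bound on $\varphi$ that is tight there and valid on its whole residue class. Because the modulus may depend on the point, it can be kept polynomial.

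For Theorem 3 we measure distances relative to the slacks of the constraints. In this measure every point, even one on the boundary, has a neighborhood on which the integrality gap is periodic. Polynomially many of these neighborhoods cover the lattice points of a polytope.

## 4. The Main Tool: Circuits and Fractionality

Write $\rho=n\kappa$. A vector $g$ *conforms* to $u$ if $g_j\ne0$ implies $g_ju_j>0$. The next two lemmas follow the proximity argument of Cook, Gerards, Schrijver and Tardos (1986). What matters here is that the bound on $t_k$ does not depend on $v$.

**Lemma 5.** Let $Au=\theta v$ with $u\in\mathbb R^n$, $\theta\ge0$ and $v\in\mathbb Z^m$. Then
$$(u,\theta)=\sum_k\alpha_k(g_k,t_k)$$
with at most $n$ terms, where $\alpha_k>0$, $g_k\in\mathbb Z^n$ conforms to $u$, $t_k\in\{0,\dots,\kappa\}$ and $Ag_k=t_kv$. If $t_k=0$, then $\|g_k\|_\infty\le\kappa$. If $\theta>0$, some term has $\alpha_kt_k\ge\theta/n$, and hence $\alpha_k\ge\theta/\rho$.

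*Proof.* The pairs $(g,t)$ with $Ag=tv$, $t\ge0$ and $g$ conforming to $u$ form a pointed rational cone. Its dimension is at most $n$, because $A\neq0$. By Carathéodory's theorem, $(u,\theta)$ is a positive combination of at most $n$ primitive integer generators of extreme rays. Each generator $(g,t)$ has minimal support among the nonzero solutions of $Ag=tv$.

If $t>0$, the columns in $J=\operatorname{supp}g$ are independent. Then $q(J)(g/t,1)$ is integral, so $t\le q(J)\le\kappa$.

If $t=0$ and $g_j\neq0$, the columns in $J=\operatorname{supp}g\setminus\{j\}$ are independent and $A_J(-g_J/g_j)=a_j$. Then $q(J)g/g_j$ is integral, so $|g_j|\le\kappa$. ∎

**Lemma 6 (rounding).** Let $x'\in X$ and $\tilde x\in\mathbb R^n$ satisfy $Ax'=A\tilde x$. There is $x\in X$ with $Ax=Ax'$ and $\|x-\tilde x\|_\infty\le\rho$ such that each $x_j$ lies between $x'_j$ and $\tilde x_j$.

*Proof.* Write $\tilde x-x'=\sum_k\alpha_kg_k$ by Lemma 5 with $\theta=0$. Take $x=x'+\sum_k\lfloor\alpha_k\rfloor g_k$. ∎

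**Lemma 7.** Let $W\in\mathbb Z^{r\times n}$ have entries of absolute value at most $\omega$, where $\omega\ge1$. Appending $W$ to $A$ gives a matrix of fractionality at most $\kappa(rn\omega\kappa)^r$.

*Proof.* Let $J$ be independent in the new matrix, and let $J_0\subseteq J$ index a basis of the column space of $A_J$. The fundamental circuits $g_1,\dots,g_k$ with respect to $J_0$ form a basis of $\ker A_J$. As in Lemma 5, they are integral with entries at most $\kappa$ in absolute value. The vectors $Wg_i$ are independent, so $k\le r$. They have a nonzero $k\times k$ minor $\delta$, and $|\delta|\le(rn\omega\kappa)^r$.

Let $x$ be supported on $J$, with $Ax$ and $Wx$ integral. Write $x=x^0+\sum_i\mu_ig_i$ with $x^0$ supported on $J_0$. Then $q(J_0)x^0$ is integral, and hence so is $q(J_0)\sum_i\mu_iWg_i$. By Cramer's rule $q(J_0)\delta\mu$ is integral. Thus $q(J_0)\delta x$ is integral. ∎

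## 5. γ-Cells

**Definition (γ-cell).** A polytope $D\subseteq K$ is a *γ-cell* of $K$ if $y\pm\gamma(y'-y)\in K$ for all $y,y'\in D\cap\mathbb Z^d$.

The following construction refines the partition that Hayes and Larman (1983) and Cook, Hartmann, Kannan and McDiarmid (1992) used to count vertices of integer hulls.

**Lemma 8.** Fix $d$. In time polynomial in $\gamma$ and the encoding length of $K$, one can compute γ-cells whose sets of lattice points are nonempty and partition $K\cap\mathbb Z^d$.

*Proof.* Write $K=\{y:\ell_1(y)\ge0,\dots,\ell_p(y)\ge0\}$, where the $\ell_i$ are affine with integer coefficients. Let $U\ge2$ bound all $\ell_i$ on $K$, with $\log U$ polynomial.

Starting at $l=0$, cover $\{0,\dots,U\}$ by consecutive integer intervals $[l,\,l+\lfloor l/\gamma\rfloor]$. There are $O(\gamma\log U)$ intervals. A cell prescribes one interval for each $\ell_i$. Two lattice points in a cell satisfy $\gamma|\ell_i(y')-\ell_i(y)|\le\ell_i(y)$ for all $i$, so it is a γ-cell.

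Lattice points of different cells lie in different regions of the arrangement of the hyperplanes $\ell_i=l-\frac12$. Hence only $O((p\gamma\log U)^d)$ cells contain lattice points. To list them, subdivide $K$ by one $\ell_i$ at a time, and discard the parts without lattice points using the algorithm of Lenstra (1983). ∎

## 6. Main Results (the geometric side)

In this section $\gamma=13n^4\kappa^3$, and no dimension is fixed.

**Theorem 9 (dual Frobenius theorem).** Let $A,X,f$ be as in Section 1. Let $h\in\mathbb R^m$, and let $\beta\le\varphi(h)$ be a real number. There are a positive integer $s\le\gamma$ and a vector $\pi\in\mathbb R^m$ such that
$$\varphi(h+sv)\ \ge\ \beta+\pi^\top v\qquad\text{for all }v\in\mathbb Z^m .$$

For $\beta=\varphi(h)$ this is a subgradient inequality. For the semigroup $S=A\mathbb Z^n_{\ge0}$, take $c=0$ and $\beta=1$. The theorem then says that every $h\notin S$ lies outside $\operatorname{conv}\big(S\cap(h+s\mathbb Z^m)\big)$ for some $s\le\gamma$.

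**Example.** The modulus must be allowed to depend on $h$. Take $A=(1,2,\dots,n)$, so that $\kappa=n$. Let $X=\mathbb Z^n$ and $f_j(\xi)=j^2\xi$ on $[0,U]$, where $U=\operatorname{lcm}(1,\dots,n)$.

Put $h_k=U(1+\dots+(k-1))$. On $[h_k,h_k+kU]$ the function $\psi$ is affine, and the unique optimum of the relaxation is integral exactly when $k$ divides $h-h_k$. Suppose $s\le U$ and $k\nmid s$. Then $\varphi=\psi$ at $h_k$ and at $h_k+ks$, but $\varphi>\psi$ at $h_k+s$. So the modulus $s$ fails at $h_k+s$. A modulus valid for all $h$ is therefore at least $U$, which is exponential in $n$.

For the second theorem consider the linear case. A vector $\pi$ with $A^\top\pi\le c$ is an optimal dual solution exactly for the right-hand sides in
$$C_\pi=\operatorname{cone}\{a_j:\pi^\top a_j=c_j\}.$$
For $h_0\in C_\pi$, the shrunken Macbeath region of $h_0$ is
$$M(h_0)=\{h: h_0\pm\gamma(h-h_0)\in C_\pi\}.$$

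**Theorem 10 (local Frobenius theorem).** In the linear case, let $A^\top\pi\le c$ and $h_0\in C_\pi$. There is a positive integer $q\le\kappa$ such that
$$\varphi(h)-\pi^\top h=\varphi(h')-\pi^\top h'\qquad\text{for all }h,h'\in M(h_0)\text{ with }h'-h\in q\mathbb Z^m .$$
Both sides may be $+\infty$. For rational data, $q$ can be computed in polynomial time.

Gomory (1965) proved periodicity deep inside the cone of an optimal basis. Here $h_0$ may lie anywhere in $C_\pi$. For $c=0$ and $\pi=0$, the theorem describes the holes of $S$ and of its mixed-integer analogues.

### Proof of Theorem 9

First suppose that $f$ is finite everywhere and that the relaxation at $h$ has an optimal solution $\bar x$. Some subgradient of $f$ at $\bar x$ has the form $A^\top\pi_0$. Subtracting $\pi_0^\top Ax$ and constants from $f$ changes $\varphi$ by an affine function. So we may assume
$$f_j\ge0,\qquad f_j(\bar x_j)=0\qquad\text{for all }j.$$

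**Step 1: a cost function at a coarser scale.** Put $\tau=2\rho^2$ and $\sigma_j^\pm=f_j(\bar x_j\pm\tau)/\tau$. Define
$$N(u)=\sum_jN_j(u_j),\qquad N_j(\xi)=\max\{\sigma_j^+\xi,\ -\sigma_j^-\xi\}.$$
The function $N$ is nonnegative, sublinear and linear on each orthant. It does not increase when a coordinate moves toward 0.

Call $\{x:\|x-\bar x\|_\infty\le\tau\}$ the *window*. For $z\in\mathbb R^n$, let $\hat z$ be obtained by clipping each coordinate of $z$ to the window. Convexity of the $f_j$ gives
$$f_j(\bar x_j+\xi)\le N_j(\xi)\quad\text{for }|\xi|\le\tau,\qquad\qquad f(z)\ge f(\hat z)+N(z-\hat z).\tag{1}$$

**Step 2: the prices.** Let $L$ be the column space of $A$. For $v\in L$ put
$$H(v)=\min\{N(u):Au=v\},\qquad w(v)=H(v)+H(-v).$$
By linear programming duality, $H(v)=\max\{\pi^\top v:\pi\in\Pi\}$ for the polytope
$$\Pi=\{\pi\in L:\ -\sigma_j^-\le\pi^\top a_j\le\sigma_j^+\text{ for all }j\}.$$

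For each of these $2n$ inequalities choose a point of $\Pi$ that maximizes its slack, and let $\pi_1$ be the average of these points. Each slack at $\pi_1$ is at least $1/(2n)$ times its maximum. Hence $\pi_1+(\pi_1-\pi)/(2n)\in\Pi$ for every $\pi\in\Pi$. Choosing $\pi$ to minimize $\pi^\top v$ gives $2n\,(H(v)-\pi_1^\top v)\ge\pi_1^\top v+H(-v)$, that is,
$$H(v)\ \ge\ \pi_1^\top v+\frac{w(v)}{2n+1}\qquad\text{for all }v\in L.\tag{2}$$

**Step 3: the modulus.** For each $j$ let
$$\eta_j=\min\{N(u+e_j)+N(u-e_j):\ Au=0,\ \|u\|_\infty\le\kappa\},$$
and let $u^j$ attain the minimum. The number $\eta_j$ measures the cost of giving variable $j$ room to move both ways.

Choose a basis $J$ of the columns of $A$ greedily, in order of nondecreasing $\eta_j$. Let $s$ be a multiple of $q(J)$ with $12n^4\kappa^3\le s\le\gamma$. Then
$$s\ge2\rho\tau\qquad\text{and}\qquad s\ge2n(2n+1)\tau.\tag{3}$$

Now let $v\in\mathbb Z^m$ be arbitrary, and let $z\in X$ satisfy $Az=h+sv$. Then $v\in L$. Write $w=w(v)$. We construct $x\in X$ with $Ax=h$ and
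$$f(z)\ \ge\ f(x)+\frac{s}{2n}\,\pi_1^\top v.\tag{4}$$
Since $f(x)\ge\varphi(h)\geq\beta$, this proves the claim with $\pi=\frac s{2n}\pi_1$.

**Step 4: cheap columns span $v$.** Apply Lemma 5 with $\theta=1$ to a minimizer for $H(v)$. Then $H(v)=\sum_k\alpha_kN(g_k)$ and $\sum_k\alpha_kt_k=1$. So some $u^+=g_k/t_k$ with $t_k\ge1$ is also a minimizer. Its nonzero entries have absolute value at least $1/\kappa$. Let $u^-$ be a minimizer for $H(-v)$.

Fix $j\in\operatorname{supp}u^+$. Put $\mu=|u^+_j|$ and $u=(u^++u^-)/\mu\in\ker A$. Both points $u^+\pm\mu e_j$ lie in a common orthant, so $N(u^++\mu e_j)+N(u^+-\mu e_j)=2N(u^+)$. Therefore
$$N(u+e_j)+N(u-e_j)\le 2w/\mu\le2\kappa w.\tag{5}$$

Next we shorten $u$. Decompose it by Lemma 5 with $\theta=0$ and discard the terms whose $j$-th entry is zero. If $|u_j|>1$, divide the remaining sum by $|u_j|$. The result $u'$ lies in $\ker A$, lies coordinatewise between $0$ and $u$, and satisfies $\|u'\|_\infty\le\kappa|u'_j|\le\kappa$.

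Replacing $u$ by $u'$ does not increase the left side of (5). This is clear in the coordinates other than $j$. In coordinate $j$, either $u'_j=u_j$, or $u'_j=\operatorname{sign}u_j$ and $|u_j|>1$. In the latter case use $N_j(\xi+1)+N_j(\xi-1)=2N_j(\xi)$ for $|\xi|\ge1$. Hence $\eta_j\le2\kappa w$ for every $j\in\operatorname{supp}u^+$.

By the greedy choice of $J$, the vector $v$ lies in the span of the columns in
$$F=\{j\in J:\eta_j\le2\kappa w\}.$$
Since $q(J)$ divides $s$, we have $sv=Ap$ for some $p\in\mathbb Z^n$ supported on $F$.

**Step 5: a solution for $h$.** Put $\tilde u=\rho\sum_{j\in F}u^j$. Then $A\tilde u=0$ and $\|\tilde u\|_\infty\le\rho^2$. Apply Lemma 6 to $x'=z-p$ and $\tilde x=\bar x+\tilde u$. We obtain $x\in X$ with $Ax=h$. Both $x$ and $\tilde x$ lie in the window.

- For $j\notin F$, the value $x_j$ lies between $z_j$ and $\tilde x_j$, hence between $\hat z_j$ and $\tilde x_j$. By convexity and (1), $f_j(x_j)\le f_j(\hat z_j)+N_j(\tilde u_j)$.
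- For $j\in F$, write $x_j=\tilde x_j+\xi_j$ with $|\xi_j|\le\rho$. By (1), $f_j(x_j)\le N_j(\tilde u_j+\xi_j)$.

Summing and using sublinearity,
$$f(x)-f(\hat z)\ \le\ N\Big(\sum_{j\in F}(\rho u^j+\xi_je_j)\Big)\ \le\ \rho\sum_{j\in F}\eta_j\ \le\ \tau w.\tag{6}$$

**Step 6: clipping saves enough.** We have $A(z-\bar x)=sv$. Lemma 5 gives a term $\alpha(g,t)$ with $\alpha t\ge s/n$ and, by (3), $\alpha\ge s/\rho\ge2\tau$. For $j\in\operatorname{supp}g$, the number $z_j-\hat z_j$ has the sign of $g_j$, and its absolute value is at least $\alpha|g_j|-\tau\ge\alpha|g_j|/2$. By (1),
$$f(z)-f(\hat z)\ \ge\ \frac\alpha2N(g)\ \ge\ \frac{\alpha t}2H(v)\ \ge\ \frac s{2n}H(v).$$
By (2) and (3), the last expression is at least $\frac s{2n}\pi_1^\top v+\tau w$. Subtracting (6) gives (4).

**Step 7: general $f$.** If $\psi(h)=+\infty$, the polyhedral convex function $\psi\le\varphi$ has an affine minorant with value $\beta$ at $h$. Then $s=1$ works.

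Otherwise the relaxation has an optimum $\bar x$ and a multiplier $\pi_0$ such that $\bar x_j$ minimizes $f_j(\xi)-\pi_0^\top a_j\xi$ for every $j$. Extend each $f_j$ beyond its interval with slopes $\pm T$, obtaining a finite function $f^T\le f$. For large $T$ it is convex and has the same optimum $\bar x$ and multiplier $\pi_0$. Let $\varphi^T\le\varphi$ be its value function.

By Lemma 6, any solution in $X$ of $Ax=h$ can be moved to within $\rho$ of $\bar x$ without increasing $f^T$. So $\varphi^T(h)$ is a minimum over finitely many values of $x_I$, and this finite set does not depend on $T$. Fixing $x_I$ leaves a linear program. By exact penalization in linear programming, its value for $f^T$ equals its value for $f$ once $T$ is large, or tends to $+\infty$ if the latter is infinite.

Hence $\varphi^T(h)\ge\beta$ for some $T$. Apply the finite case to $f^T$ and use $\varphi\ge\varphi^T$. ∎

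### Proof of Theorem 10

Let $Y=\{j:\pi^\top a_j=c_j\}$. Call $x$ a *representation* of $h$ if $x\ge0$, $Ax=h$ and $x$ is supported on $Y$. Put
$$F=\{j\in Y:\text{ some representation of }h_0\text{ has }x_j\ge2n\rho\}.$$
Let $J$ be a maximal independent subset of $F$, and let $q=q(J)$. These can be found by linear programming and a Smith normal form. Let $h,h'\in M(h_0)$ with $h'-h=qv$ and $v\in\mathbb Z^m$.

By averaging, $h_0$ has a representation with all entries in $F$ at least $2\rho$. Also $2h-h_0\in C_\pi$. Averaging once more gives a representation $\tilde x$ of $h$ with $\tilde x_j\ge\rho$ for all $j\in F$.

By convexity, $C_\pi$ contains $h_0\pm\frac\gamma2(h'-h)$, and therefore $h_0\pm\frac\gamma2v$. Let $x^\pm$ be representations of the last two points. Lemma 5, applied to $A(x^+-x^-)=\gamma v$, gives a term $\alpha(g,t)$ with $t\ge1$ and $\alpha\ge\gamma/\rho$. For $j\in\operatorname{supp}g$,
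$$\tfrac12(x^+_j+x^-_j)\ \ge\ \tfrac12|x^+_j-x^-_j|\ \ge\ \frac\gamma{2\rho}\ \ge\ 2n\rho .$$
Since $\frac12(x^++x^-)$ represents $h_0$, we get $\operatorname{supp}g\subseteq F$. So $v$ lies in the span of $A_J$, and $qv=Ap$ for some $p\in\mathbb Z^n$ supported on $F$.

Let $z\in X$ be feasible for $h'$. Lemma 6, applied to $z-p$ and $\tilde x$, gives $x\in X$ with $Ax=h$. For $j\in F$ we have $x_j\ge\tilde x_j-\rho\ge0$. For $j\notin F$, the value $x_j$ lies between $z_j\geq 0$ and $\tilde x_j\geq 0$. So $x$ is feasible, and $x_j\le z_j$ for $j\notin Y$.

The reduced costs $c-A^\top\pi$ are nonnegative and vanish on $Y$. Hence $c^\top x-\pi^\top h\le c^\top z-\pi^\top h'$. This proves one inequality, and exchanging $h$ and $h'$ proves the other. ∎

## 7. The Algorithms

**Proof of Theorem 1.** Compute the cells of Lemma 8. Let $V$ consist of one lattice point from each cell.

Take $y\in K\cap\mathbb Z^d$ and a real $\beta\le\Phi(y)$. Theorem 9, applied at $h=b+By$, gives $s\le\gamma$ and $\pi$ such that
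$$\Phi(y')+G(y')\ \ge\ \beta+\pi^\top B(y'-y)/s+G(y')\qquad\text{for all }y'\in K\cap(y+s\mathbb Z^d).$$
The right side is convex in $y'$. It is therefore maximized at a vertex $y^*$ of $\operatorname{conv}(K\cap(y+s\mathbb Z^d))$, and $\Phi(y^*)+G(y^*)\ge\beta+G(y)$.

If the cell of $y^*$ contained another lattice point $y'$, both points $y^*\pm s(y'-y^*)$ would lie in $K\cap(y+s\mathbb Z^d)$. This is impossible for a vertex, so $y^*\in V$. As $V$ is finite and $\beta\le\Phi(y)$ was arbitrary, the theorem follows. ∎

**Proof of Corollary 2.** For (a), evaluate $\Phi$ on $V$. For (b), note that $V$ does not depend on the offset $b+Dz$. Replace the universal quantifier by one copy of $x$ for each $y\in V$.

For (c), the value $q(J)$ of a block diagonal matrix is the least common multiple of the values of its blocks, so it is bounded by a constant. By Lemma 7, $\kappa$ is polynomial. The fibers are separable convex $n$-fold programs. For a fixed number of linking rows and fixed block size, these are solvable in time polynomial in the input length and the largest matrix entry (Eisenbrand et al. 2019).

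For (d), generalized matching matrices have fractionality at most 2 (Appa, Kotnyek 2006), so Lemma 7 applies again. With a fixed number of unary side constraints and unary costs, the fibers are solvable in randomized polynomial time (Lassota, Ligthart 2025, Theorem 3). Repetition makes all $|V|$ answers correct with high probability. ∎

**Proof of Theorem 3.** The algorithm has three steps.

1. *Solve the parametric relaxation.* If $E$ is empty, so is $\mathcal R$. Otherwise cut $E$ off above all its vertices. The resulting polytope has at most $(\lambda+1)^{d+1}$ vertices, and linear programming finds an optimal vertex in any direction. Start with vertices spanning its affine hull. Repeatedly optimize along the facet normals of the current convex hull, until no point outside it is found. For fixed $d$, this computes $E$ in time polynomial in the input length and $\lambda$.

2. *Choose dual solutions.* The lower facets of $E$ project to polytopes $K_1,K_2,\dots$ that cover $\{y\in K:\psi(b+By)<\infty\}$. Let $\pi^i$ be dual optimal at a relative interior point of $K_i$. On $K_i$, the function $\psi(b+By)-(\pi^i)^\top(b+By)$ is affine and nonnegative, and it vanishes at that point. So it vanishes on $K_i$, which gives $b+BK_i\subseteq C_{\pi^i}$.

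3. *Read off the periodic part.* Split each $K_i$ into γ-cells, with $\gamma=13n^4\kappa^3$. In each cell $D$ choose a lattice point $y_0$, and compute the modulus $q$ of Theorem 10 for $\pi^i$ and $h_0=b+By_0$. For each residue class modulo $q$ that meets $D$, find a point $y_1$ of the class in $D$ and query $\Phi(y_1)$.

By the definition of a γ-cell, $b+By\in M(h_0)$ for every lattice point $y\in D$. Theorem 10 therefore gives
$$\Phi(y)=\Phi(y_1)+(\pi^i)^\top B(y-y_1)\qquad\text{on }D\cap(y_1+q\mathbb Z^d).$$
Keep the pieces with $\Phi(y_1)<\infty$. To make them disjoint, add to the pieces from $K_i$ the conditions $(\pi^i-\pi^k)^\top(b+By)>0$ for all $k<i$. On lattice points these can be written as non-strict inequalities. There are polynomially many cells, with at most $\kappa^d$ queries each. ∎

**Proof of Corollary 4.** Treat each piece separately. Counting points and summing affine functions are done by the algorithm of Barvinok (1994). The integrality gap is constant on a piece. Minimization takes one oracle call per piece. ∎

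**Unary projections.** Let $P=\{x:A_0x\le b_0\}$ be bounded, with $A_0$ and $b_0$ integral and the subdeterminants of $A_0$ at most $\Delta$ in absolute value. Let $W\in\mathbb Z^{d\times n}$ have entries at most $\omega$ in absolute value. Choose $c=0$, all variables integral, a box $K\supseteq WP$, and
$$A=\begin{pmatrix}A_0&-A_0&\mathrm{Id}\\ W&-W&0\end{pmatrix},\qquad b+By=\binom{b_0}{y}.$$
Then $\mathcal R=W(P\cap\mathbb Z^n)$, and $\kappa$ is polynomial by Lemma 7.

Every edge of $WP$ is parallel to an integer vector with entries at most $n\omega\Delta$ in absolute value. The direction space of a facet is spanned by at most $d-1$ such vectors, so $\lambda$ is polynomial too. Corollary 4 thus recovers the optimization result of Adjiashvili, Oertel and Weismantel for bounded $P$, except that our number of oracle calls also depends on the encoding length of $b_0$. It also counts $W(P\cap\mathbb Z^n)$ exactly.

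## 8. Limits of the Results

Bounded fractionality cannot be replaced by small entries and small circuits. Nor can Corollary 2(a) be merged with Kannan's theorem by allowing a few arbitrary columns in $A$, unless P = NP.

**Proposition 11.** Let $d=1$ and $X=\mathbb Z^n$. Both statements below hold for families of instances in which $\Phi(y)$ can be evaluated in polynomial time.

(a) Computing $\max\Phi$ is NP-hard when $A$ is block diagonal with $1\times2$ blocks and unary entries.

(b) Deciding $\max\Phi<\infty$ is coNP-hard when all but two columns of $A$ form a matrix with polynomially bounded subdeterminants.

*Proof.* Given unary integers $0\le r_i<m_i$ for $i=1,\dots,k$, it is NP-hard to decide whether some $y$ satisfies $y\not\equiv r_i\pmod{m_i}$ for all $i$ (Stockmeyer, Meyer 1973). Indeed, assign a small prime to each variable of a 3-CNF formula and forbid all residues except 0 and 1. Each clause then forbids one residue modulo the product of its primes. Put $U=\prod_im_i$ and $K=[0,U]$.

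(a) Minimize $\sum_i(u'_i-u_i)$ subject to $m_iu_i\le y-r_i\le m_iu'_i$, with one slack variable per inequality. Then $\Phi(y)$ is the number of indices $i$ with $y\not\equiv r_i\pmod{m_i}$.

(b) Consider the following system in nonnegative integers:
$$\sum_i\chi_i=1,\qquad \sum_ii\chi_i=z_1,\qquad\sum_ii^2\chi_i=z_2,\qquad\sum_i(r_i\chi_i+m_ix_i)=y,$$
$$x_i\le U\,(z_2-2jz_1+j^2)\qquad\text{for all }j\ne i .$$
If $\chi=e_l$, the bracket equals $(l-j)^2$. This forces $x_i=0$ for $i\ne l$ and permits $0\le x_l\le U$. So the system is feasible exactly when $y\equiv r_l\pmod{m_l}$ for some $l$.

After adding slack variables and deleting the columns of $z_1$ and $z_2$, the matrix is totally unimodular apart from four unary rows. Its subdeterminants are therefore polynomially bounded. ∎

## 9. Future Work

- What is the true order of the modulus in Theorem 9? The example in Section 6 shows that it can be as large as $\kappa$.
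- For constant $\Delta$, is there a modulus that does not depend on $n$?
- Outside the classes in Corollary 2(c) and (d), our algorithms still assume a fiber oracle. For which other matrices of polynomial fractionality can it be implemented?
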